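\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{A Pivot Law for Adaptive Cross Approximation\\ with Random Singular Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive cross approximation (ACA) with greedy pivoting can lose an exponential factor against the truncated SVD, yet it rarely does. We determine its error when the singular values are arbitrary and the singular vectors are Haar distributed, for ranks up to the dimension divided by a polylogarithm. The largest entry of the $k$th residual tracks the ratio of the root-mean-square minors of orders $k+1$ and $k$: over every window of polylogarithmic length, their geometric means agree to a factor $1+o(1)$. The same law governs the pivots of every rule that is unaffected by deleting unused rows or columns, including partially pivoted ACA and randomly pivoted LU. Greedy pivoting is therefore asymptotically optimal in this class for the window-averaged maximum error. For every spectrum, $O(\log k)$ additional greedy pivots make the loss against the SVD polynomial. When $k$ is polynomial in the dimension, polylogarithmically many reduce it to $k^{1+o(1)}$, and this exponent is sharp. With no additional pivots the loss is at most quasi-polynomial. The proof combines an exterior-algebraic product formula with the fact that incoherence survives adaptive pivoting. We also treat positive-semidefinite matrices and cross-Gram matrices of independent features.
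\end{abstract}

\section{Introduction}

Cross approximation compresses a matrix by interpolating a few of its rows and columns. It is a standard tool for discretized integral operators and kernel matrices \cite{Beb,BR,HPS}. For $A\in\R^{n\times m}$ of rank $r$, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$, the benchmark is the Frobenius error of the rank-$k$ truncated SVD,
\[
\tau_k=\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2}.
\]
Computed cross approximations usually stay close to this benchmark, while the worst-case theory allows an exponential loss. We ask how large the loss is for a typical matrix with a given spectrum.

\subsection{Adaptive cross approximation}

Starting from $E_0=A$, ACA selects a position $(i_t,j_t)$ and sets
\begin{equation}\label{eq:aca}
\pi_t=E_t(i_t,j_t),\qquad E_{t+1}=E_t-E_t(:,j_t)\,\pi_t^{-1}E_t(i_t,:).
\end{equation}
If $I_k$ and $J_k$ contain the first $k$ pivot rows and columns, then $E_k=A-A(:,J_k)A(I_k,J_k)^{-1}A(I_k,:)$. The \emph{greedy} rule, or complete pivoting, takes a largest entry, so that $|\pi_t|=\|E_t\|_{\max}$.

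\subsection{Random singular vectors}

Loe, Huang and Needell \cite{LHN} propose to explain the behavior of ACA through the geometry of the singular vectors. They write each residual entry as a quotient of inner products of blades, and estimate the typical size of such a product by treating the blade coordinates as independent Gaussians. As they note, this is only a model, because the coordinates of an actual blade are dependent. There is a second obstacle: ACA chooses its blades after looking at the matrix.

We study the actual algorithm on
\begin{equation}\label{eq:model}
A=U\Sigma V^\top,
\end{equation}
where $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ is arbitrary, and $U\in\R^{n\times r}$ and $V\in\R^{m\times r}$ are independent Haar-distributed matrices with orthonormal columns. Let $w_q(A)$ be the sum of the squared $q\times q$ minors of $A$. It depends only on $\Sigma$. The error turns out to be governed by
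\begin{equation}\label{eq:mu}
\mu_t=\frac{t+1}{\sqrt{(n-t)(m-t)}}\left(\frac{w_{t+1}(A)}{w_t(A)}\right)^{1/2},
\end{equation}
the ratio of the root-mean-square minors of orders $t+1$ and $t$. A union bound over pivot blocks cannot establish this. There are exponentially many blocks, and each is nearly singular with a probability that is only polynomially small.

\subsection{Related work}

\paragraph{Worst-case bounds.}
The general estimate for greedy ACA is $\|E_k\|_{\max}\le4^k\rho_k\sigma_{k+1}$, where $\rho_k$ is the growth factor \cite{CKM}. The exponential factor occurs already for positive-semidefinite matrices \cite{HPS}. Randomly pivoted LU has expected squared error at most $4^k\tau_k^2$ \cite{GW}, and this is also sharp \cite{CS}. Gilles \cite{Gil} uses the product of the pivots to obtain convergence rates for the best of the first $k$ greedy iterates. Divan and Gilles \cite{DG} extend that method to randomized rules; see also \cite{Epp}. These arguments average over all pivots from the first one onward. This suits algebraic decay, but it smooths out spectral gaps, and in \cite{DG} it turns decay $\rho^k$ into the rate $k\rho^{k/2}$. We also use products of pivots, but we control them from both sides on every short window.

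\paragraph{Volume sampling.}
Sampling indices in proportion to a squared volume gives errors expressed by elementary symmetric polynomials \cite{DRVW,GS}. For crosses, Zamarashkin and Osinsky \cite{ZO18} obtain in this way an approximation with error at most $(k+1)\tau_k$. When no minor vanishes, $\mu_k$ is the root-mean-square residual entry off the cross under their distribution. Cortinovis and Kressner \cite{CK} derandomize this construction using the singular values of successive residuals. Our product formula is the chain rule for the same distribution. We apply it to pivots that were \emph{not} sampled from that distribution, and compare two sample sizes.

\paragraph{Average-case analysis.}
Random singular vectors were used in \cite{ZO21} to analyze approximations selected by maximum-volume criteria. For Gaussian elimination, the average-case study of growth factors goes back to Trefethen and Schreiber \cite{TS}. Huang and Tikhomirov \cite{HT} proved polynomial growth for partial pivoting on matrices with independent Gaussian entries. Their proof uses the conditional independence of the unselected rows, which is absent in \eqref{eq:model}. The deletion property that we use instead is familiar from stable sample compression \cite{BHMZ}. We know of no earlier average-case error analysis of greedy ACA for a prescribed spectrum.

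\subsection{Contributions and organization}

For this summary take $m=n$. The probabilistic statements in items 2 and 3 hold with probability at least $1-1/n$, simultaneously over the ranks indicated.
\begin{enumerate}
\item We express the ACA error exactly as a product of leverage ratios, and deduce a deterministic condition under which the pivots follow \eqref{eq:mu} (Theorems \ref{thm:product} and \ref{thm:flat}).

\item We prove that this condition holds in the model \eqref{eq:model}, for every spectrum and for every rule in a class containing the greedy one (Theorem \ref{thm:main}). In particular, for $p\ge\log^4n$ and $k+p\le\min\{r,n/\log^5n\}$, greedy ACA satisfies
\[
\Big(\prod_{t=k}^{k+p-1}\frac{\|E_t\|_{\max}}{\mu_t}\Big)^{1/p}=1+o(1),
\]
and no rule in the class does better.

\item For fixed $\gamma>0$, $n^\gamma\le k\le n/\log^4n$ and $p=\lceil\log^2n\rceil$, the individual greedy iterates satisfy
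\[
k^{1/2-o(1)}\,\tau_{k+p}\le\|E_k\|_F\le k^{1+o(1)}\,\tau_{k-p}.
\]
Both exponents are attained. A shift of $O(\log k)$ already gives a polynomial upper bound, and no shift gives $k^{O(\log n)}$ (Corollaries \ref{cor:upper} and \ref{cor:sharp}).

\item We prove the corresponding laws for pivoted Cholesky and for independent sub-Gaussian features, which need not be rotationally invariant (Theorems \ref{thm:psd} and \ref{thm:features}).
\end{enumerate}
We do not prove a polynomial bound with no shift for every spectrum. Proposition \ref{prop:limit} shows that this would require more than the deletion property.

Section \ref{sec:ext} contains the deterministic theory. Section \ref{sec:haar} treats Haar singular vectors, and Section \ref{sec:features} treats independent features.

\section{Exterior-algebraic framework}\label{sec:ext}

\subsection{Notation and preliminaries}

Arithmetic is exact and logarithms are natural. Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change from line to line. The operator norm is $\|\cdot\|$, and $e_i$ is a coordinate vector. Table \ref{tab:notation} lists the remaining notation.

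For $G\succeq0$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, let $s_q(G)=s_q(\lambda)=\tr\bigwedge^qG$ be the $q$th elementary symmetric polynomial, with $s_0=1$. By Cauchy--Binet, every matrix $M$ satisfies
\[
w_q(M):=\sum_{|I|=|J|=q}\det M(I,J)^2=s_q(MM^\top)=s_q(M^\top M).
\]

\begin{table}[t]
\centering\small
\caption{Frequently used symbols.}\label{tab:notation}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$E_t$, $\pi_t$ & Residual after $t$ steps, and the pivot chosen from it\\
$\tau_k$, $\mu_t$ & Optimal Frobenius error, and predicted pivot size\\
$P_q$, $Q_q$ & Row and column leverage matrices of order $q$\\
$a_t(q)$, $b_t(q)$ & Leverages of the pivot row and column at step $t$\\
$\psi(x)$ & The function $\sqrt x+x$\\
$\Id$ & Identity matrix\\
\bottomrule
\end{tabular}
\end{table}

The following estimates are standard; compare \cite{DRVW,GS}.

\begin{lemma}\label{lem:sym}
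Let $G\succeq0$ have rank $r$. The ratio $s_{t+1}(G)/s_t(G)$ is nonincreasing for $0\le t\le r$. For $0\le k\le t\le r$,
\[
\frac1{t+1}\sum_{j>t}\lambda_j\le\frac{s_{t+1}(G)}{s_t(G)}\le\frac1{t+1-k}\sum_{j>k}\lambda_j .
\]
\end{lemma}

\begin{proof}
Monotonicity follows from Newton's inequalities. The lower bound follows from
$(t+1)s_{t+1}=\sum_{|T|=t}\big(\prod_{a\in T}\lambda_a\big)\sum_{j\notin T}\lambda_j$.
For the upper bound, each monomial of $s_{t+1}$ contains at least $t+1-k$ indices larger than $k$. It therefore occurs at least that many times in $s_t\sum_{j>k}\lambda_j$.
\end{proof}

\subsection{The residual as a product of leverage ratios}

Let $G\succeq0$ have rank $r$ and orthonormal eigenvectors $f_a$. Write $\lambda_{-a}$ for its list of eigenvalues with $\lambda_a$ omitted. Set $P_0(G)=0$ and
\[
P_q(G)=\sum_a\frac{\lambda_a\,s_{q-1}(\lambda_{-a})}{s_q(\lambda)}\,f_af_a^\top,\qquad 1\le q\le r.
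\]
The coefficient of $f_af_a^\top$ is the share of $\tr\bigwedge^qG$ carried by the basis blades that contain $f_a$. When $\lambda_q\gg\lambda_{q+1}$, this matrix is close to the projection onto the leading $q$ eigenvectors, and its diagonal is close to the usual leverage scores.

We call $R_0,\dots,R_r$ a \emph{leverage chain} if
\[
0=R_0\preceq R_1\preceq\dots\preceq R_r\preceq\Id,\qquad\tr R_q=q .
\]

\begin{lemma}\label{lem:step}
Let $M$ have rank $r$, and let $M^\top x\ne0$. Then the limits
\[
Q_q(M,x)=\lim_{u\to\infty}P_q\big(M^\top(\Id+uxx^\top)M\big)
\]
exist, and both $P_q(MM^\top)$ and $Q_q(M,x)$ are leverage chains. If $\pi=x^\top My\ne0$, then $M'=M-My\,\pi^{-1}x^\top M$ has rank $r-1$, and for $1\le q\le r$,
\begin{equation}\label{eq:step}
\pi^2w_{q-1}(M')=w_q(M)\,\big(x^\top P_q(MM^\top)x\big)\big(y^\top Q_q(M,x)y\big).
\end{equation}
\end{lemma}

\begin{proof}
For $\lambda_a>0$, the corresponding eigenvalue of $P_q(G)$ is
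\[
\frac{\lambda_a}{\lambda_a+s_q(\lambda_{-a})/s_{q-1}(\lambda_{-a})}.
\]
It lies in $[0,1]$ and is nondecreasing in $q$ by Lemma \ref{lem:sym}. Also $\sum_a\lambda_as_{q-1}(\lambda_{-a})=q\,s_q(\lambda)$. Thus $P_q(G)$ is a leverage chain for every $G\succeq0$.

Let $M_u$ be $M$ with the additional row $\sqrt u\,x^\top M$. Expanding the principal minors of $M^\top M+uM^\top xx^\top M$ in an eigenbasis of $M^\top M$ gives
\begin{equation}\label{eq:border}
w_q(M_u)=w_q(M)\big(1+u\,x^\top P_q(MM^\top)x\big).
\end{equation}
The slope is positive, because $x^\top P_qx\ge x^\top P_1x=\|M^\top x\|^2/\|M\|_F^2$. Applying \eqref{eq:border} to $M_u^\top$ and $y$ gives
\[
\Phi(u,v):=w_q\begin{pmatrix}\sqrt{uv}\,x^\top My&\sqrt u\,x^\top M\\ \sqrt v\,My&M\end{pmatrix}
=w_q(M_u)\big(1+v\,y^\top P_q(M_u^\top M_u)y\big).
\]
As a sum of squared minors, $\Phi$ is affine in each of $u$ and $v$. Since $y$ is arbitrary, $w_q(M_u)P_q(M_u^\top M_u)$ is affine in $u$. Hence the limit $Q_q$ exists, and the coefficient of $uv$ in $\Phi$ is the right side of \eqref{eq:step}. A limit of leverage chains is a leverage chain.

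The coefficient of $uv$ also equals the sum of the squared minors, at $u=v=1$, that contain both the first row and the first column. When $\pi\ne0$, the Schur complement of the corner entry is $M'$, so this sum is $\pi^2w_{q-1}(M')$. The bordered matrix has rank $r$, so $M'$ has rank $r-1$.
\end{proof}

Consider any sequence of such steps,
\begin{equation}\label{eq:general}
\pi_t=x_t^\top M_ty_t\neq0,\qquad M_{t+1}=M_t-M_ty_t\,\pi_t^{-1}x_t^\top M_t,
\end{equation}
with $M_0$ of rank $r$. ACA is the case $M_t=E_t$, $x_t=e_{i_t}$, $y_t=e_{j_t}$. Define
\[
a_t(q)=x_t^\top P_q(M_tM_t^\top)x_t,\qquad b_t(q)=y_t^\top Q_q(M_t,x_t)y_t .
\]

\begin{theorem}\label{thm:product}
For $k,p\ge0$ with $k+p\le r$,
\begin{equation}\label{eq:product}
w_p(M_k)\prod_{t<k}\pi_t^2=w_{k+p}(M_0)\prod_{t<k}a_t(k+p-t)\,b_t(k+p-t).
\end{equation}
In particular, ACA with any nonzero pivots satisfies, for $k<r$,
\begin{equation}\label{eq:exact}
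\|E_k\|_F^2=\frac{w_{k+1}(A)}{w_k(A)}\prod_{t<k}\frac{a_t(k-t+1)}{a_t(k-t)}\cdot\frac{b_t(k-t+1)}{b_t(k-t)}.
\end{equation}
\end{theorem}

\begin{proof}
Multiply \eqref{eq:step} over $t<k$, with $q=k+p-t$ at step $t$. For \eqref{eq:exact}, divide the case $p=1$ by the case $p=0$.
\end{proof}

The first factor in \eqref{eq:exact} lies between $\tau_k^2/(k+1)$ and $\tau_k^2$. If the leverages grow linearly with their order, the product equals $(k+1)^2$. An exponential loss thus requires pivots whose leverages of order $k-t+1$ are out of proportion to those of order $k-t$.

\subsection{Flat leverages determine the pivots}

Fix $K\le r$, $\ell\ge1$ and $\zeta\in[0,1]$, and put $\omega(d)=\psi(\ell/d)+\zeta$. We say that $(a_t)$ is \emph{$(\ell,\zeta)$-flat at scales $n_t>0$} if
\begin{equation}\label{eq:flat}
e^{-\omega(d)}\le\frac{n_t\big(a_t(q+d)-a_t(q)\big)}{d}\le1+\omega(d)
\end{equation}
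whenever $t,q\ge0$, $d\ge1$ and $t+q+d\le K$. The condition concerns increments of the leverages. This is what allows the contributions of early pivots to cancel.

\begin{theorem}\label{thm:flat}
Suppose that $(a_t)$ and $(b_t)$ are $(\ell,\zeta)$-flat at scales $n_t$ and $m_t$. Put
\[
\mu_t=\frac{t+1}{\sqrt{n_tm_t}}\left(\frac{w_{t+1}(M_0)}{w_t(M_0)}\right)^{1/2}.
\]
Then, for all $k\ge0$ and $p\ge1$ with $k+p\le K$,
\[
\Big|\frac1p\sum_{t=k}^{k+p-1}\log\frac{|\pi_t|}{\mu_t}\Big|\le C\,\omega(p)\log(k+p+1).
\]
\end{theorem}

\begin{proof}
Let $\alpha_t(q)=n_ta_t(q)/q$ and $\beta_t(q)=m_tb_t(q)/q$. The case $p=0$ of \eqref{eq:product} reads
\[
\prod_{t<k}\frac{\pi_t^2}{\mu_t^2}=\prod_{t<k}\alpha_t(k-t)\,\beta_t(k-t).
\]
Comparing this identity at $k+p$ and at $k$ gives $\sum_{t=k}^{k+p-1}\log(\pi_t^2/\mu_t^2)=D_\alpha+D_\beta$, where
\[
D_\alpha=\sum_{q=1}^{k}\log\frac{\alpha_{k-q}(q+p)}{\alpha_{k-q}(q)}+\sum_{q=1}^{p}\log\alpha_{k+p-q}(q)
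\]
and $D_\beta$ is defined in the same way. It suffices to bound $D_\alpha$.

By \eqref{eq:flat}, $|\log\alpha_t(q)|\le\omega(q)$, and $\omega$ is decreasing. The second sum and the terms of the first sum with $q\le p+\ell$ therefore contribute, in absolute value, at most
\begin{align*}
3\sum_{q\le\min\{k+p,\;p+\ell\}}\omega(q)
&\le3\Big(2\sqrt{\ell(p+\ell)}+\ell\big(1+\log(k+p)\big)+\zeta(p+\ell)\Big)\\
&\le Cp\,\omega(p)\log(k+p+1).
\end{align*}

Now let $q>p+\ell$ and $t=k-q$. Then
\[
\frac{\alpha_t(q+p)}{\alpha_t(q)}=1-\theta+\theta R,\qquad
\theta=\frac p{q+p},\qquad
R=\frac{n_t\big(a_t(q+p)-a_t(q)\big)}{p\,\alpha_t(q)}.
\]
Since $\omega(q)\le\min\{3,\omega(p)\}$, flatness gives
\[
e^{-2\omega(p)}\le R\le\big(1+\omega(p)\big)e^{\omega(q)}\le1+2e^3\omega(p).
\]
By concavity, $\theta\log R\le\log(1-\theta+\theta R)\le\theta(R-1)$. Each remaining term is thus at most $2e^3\theta\,\omega(p)$ in absolute value. Finally, $\sum_{q=1}^kp/(q+p)\le p\log(1+k/p)$.
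\end{proof}

\section{Haar singular vectors}\label{sec:haar}

In the model \eqref{eq:model}, all minors of order at most $r$ are almost surely nonzero. Indeed, each is an analytic function on $O(n)\times O(m)$, and on every connected component it is nonzero at a suitable pair of signed permutation matrices. Any choice of at most $r$ pivots in distinct rows and columns is therefore admissible.

\subsection{Hereditary pivot rules}

A pivot rule is a measurable procedure that assigns a sequence of pivots to a matrix with labeled rows and columns. We call it \emph{hereditary} if, for every $t$, its first $t$ pivots are unchanged when it is run after deleting any set of rows disjoint from $I_t$, or any set of columns disjoint from $J_t$. A randomized rule is hereditary if this holds for each value of its independent random seed.

Deleting unused rows or columns commutes with \eqref{eq:aca}. With ties broken by label, the following rules are therefore hereditary:
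\begin{enumerate}
\item greedy pivoting;
\item partially pivoted ACA \cite{BR}, which starts at the first row, takes $j_t$ to maximize $|E_t(i_t,j)|$, and takes $i_{t+1}$ to maximize $|E_t(i,j_t)|$ over the unused rows;
\item randomly pivoted LU \cite{GW}, implemented by maximizing $E_t(i,j)^2/\chi_{tij}$, where the $\chi_{tij}$ are independent standard exponential variables.
\end{enumerate}

\subsection{Incoherence survives pivoting}

We begin with a standard estimate for quadratic forms.

\begin{lemma}\label{lem:sphere}
Let $B\succeq0$ be a nonzero $h\times h$ matrix, let $\rho=\tr B/\|B\|$, and let $\theta$ be uniform on the unit sphere of $\R^h$. For $z\ge1$, with probability at least $1-4e^{-z}$,
\begin{equation}\label{eq:sphere}
e^{-C\psi(z/\rho)}\le\frac{h\,\theta^\top B\theta}{\tr B}\le1+C\psi(z/\rho).
\end{equation}
\end{lemma}

\begin{proof}
Write $\theta=g/\|g\|$ with $g$ standard Gaussian, and let $R=g^\top Bg/\tr B$. The Laurent--Massart inequality \cite[Lemma 1]{LM} gives $\prob\{R>1+2\psi(z/\rho)\}\le e^{-z}$. The eigenvalues of $B/\|B\|$ lie in $[0,1]$ and sum to $\rho$, so $\Exp e^{-u\rho R/2}\le(1+u)^{-\rho/2}$ for $u\ge0$. Markov's inequality with $1+u=e^v$ gives
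\[
\prob\{R\le e^{-v}\}\le\exp\Big(-\frac\rho2(v-1+e^{-v})\Big)\le\exp\Big(-\frac{\rho v^2}{2(2+v)}\Big),
\]
which is at most $e^{-z}$ for $v=2\psi(z/\rho)$.

The same two bounds hold for $\|g\|^2/h$, with $h\ge\rho$ in place of $\rho$. Dividing proves the lower bound in \eqref{eq:sphere}, and also the upper bound when $h\ge z$. If $h<z$, the quotient is always at most $h/\rho\le z/\rho$.
\end{proof}

If the pivots were fixed in advance, we could rotate all unused rows at once and apply Lemma \ref{lem:sphere}. For adaptive pivots, such a rotation may change the earlier choices. The next lemma rotates only a sparse random set of rows. It then shows that this set is representative of all unused rows.

\begin{lemma}\label{lem:key}
Let $F$ be a random matrix with $n$ rows, whose law is invariant under left multiplication by orthogonal matrices. Run a hereditary rule on $F$ for $t<K$ steps. Suppose that to each fixed list $\mathcal S$ of $t$ pivots, with row set $I$, is assigned an almost surely defined $n\times n$ matrix $B(F;\mathcal S)$ such that
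\begin{enumerate}
\item[(i)] $0\preceq B\preceq\Id$, the rows of $B$ indexed by $I$ vanish, and $\tr B=d$ for a fixed $d\ge1$;
\item[(ii)] $B(OF;\mathcal S)=OB(F;\mathcal S)O^\top$ for every orthogonal $O$ that fixes each $e_i$ with $i\in I$.
\end{enumerate}
Let $z\ge\max\{1,\log n\}$, and assume $\zeta:=z\sqrt{K/n}\le c$. With probability at least $1-16ne^{-z}$, the matrix $B$ evaluated at the selected pivots satisfies
\[
e^{-C(\psi(z/d)+\zeta)}\le\frac{(n-t)B_{ii}}d\le1+C\big(\psi(z/d)+\zeta\big)\qquad\text{for all }i\notin I_t .
\]
\end{lemma}

\begin{proof}
We condition on the seed of the rule. For $i\in H\subseteq[n]\setminus I_t$, call $(H,i)$ \emph{regular} if $B(H,H)=0$, or if \eqref{eq:sphere} holds for the matrix $B(H,H)$ and the vector $e_i$.

\emph{Step 1: a fixed set of rows.}
Fix $i\in H\subseteq[n]$. We claim that
\begin{equation}\label{eq:fixedH}
\prob\{H\cap I_t=\varnothing\text{ and }(H,i)\text{ is not regular}\}\le4e^{-z}.
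\end{equation}
We may assume $|H|\le n-t$. Let $\mathcal S'$ be the first $t$ pivots selected after deleting the rows in $H$, and let $B'=B(F;\mathcal S')$. On the event $H\cap I_t=\varnothing$, heredity gives $B=B'$.

Let $O$ be an independent Haar orthogonal transformation of the coordinates in $H$. Replacing $F$ by $OF$ preserves its law and leaves $\mathcal S'$ unchanged. By (ii), it conjugates $B'(H,H)$ by $O$. The trace and norm of this block are unchanged, and its entry $(i,i)$ becomes $\theta^\top B'(H,H)\theta$ for a uniform unit vector $\theta$. Lemma \ref{lem:sphere} proves \eqref{eq:fixedH}.

\emph{Step 2: a random set of rows.}
Let $H_0$ contain each index independently with probability $\delta=1/(2K)$, and let $H=H_0\cup\{i\}$. For every $F$ with $i\notin I_t$, the probability that $H$ avoids $I_t$ is $(1-\delta)^t\ge1/2$. Let $f_i(F)$ be the probability that $(H,i)$ is not regular, conditional on $H$ avoiding $I_t$. Put $f_i(F)=0$ when $i\in I_t$. Averaging \eqref{eq:fixedH} over $H$ gives $\Exp f_i\le8e^{-z}$. Hence $f_i(F)<1/2$ for all $i$, except with probability $16ne^{-z}$. Fix an $F$ with this property.

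\emph{Step 3: a representative set of rows.}
Put
\[
N=n-t,\qquad h=\delta N,\qquad\beta=\max_lB_{ll},\qquad\kappa=N\beta/d .
\]
Since $N\ge n/2$, we have $z/\sqrt h\le2\zeta$. Conditional on avoiding $I_t$, the set $H_0$ samples each of the $N$ unused indices independently with probability $\delta$. By Chebyshev's inequality, each of
\[
\big||H_0|-h\big|\le3\sqrt h,\qquad\big|\tr B(H_0,H_0)-\delta d\big|\le3\beta\sqrt h
\]
fails with probability at most $1/9$.

For independent positive-semidefinite $n\times n$ matrices $X_l$ with $\|X_l\|\le\beta$, the matrix Chernoff inequality \cite[Theorem 5.1.1]{Tro} gives $\Exp\|\sum X_l\|\le2\|\sum\Exp X_l\|+\beta\log n$. Taking $X_l=\mathbf 1_{l\in H_0}B^{1/2}e_le_l^\top B^{1/2}$ yields $\Exp\|B(H_0,H_0)\|\le2\delta+\beta z$. Thus $\|B(H_0,H_0)\|\le8\delta+4\beta z$, except with probability $1/4$.

Adding the index $i$ changes the trace and the norm by at most $\beta$. Since $\frac19+\frac19+\frac14<\frac12$, each $i\notin I_t$ belongs to a regular pair $(H,i)$ with
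\begin{equation}\label{eq:typical}
\Big|\frac{|H|}h-1\Big|\le\frac4{\sqrt h},\qquad
\Big|\frac{\tr B(H,H)}{\delta d}-1\Big|\le\frac{4\kappa}{\sqrt h},\qquad
\frac{z\|B(H,H)\|}{\delta d}\le\frac{8z}d+20\kappa\zeta^2 .
\end{equation}

\emph{Step 4: bounding the coherence $\kappa$.}
Regularity implies $|H|B_{ii}\le C(\tr B(H,H)+z\|B(H,H)\|)$. Choose $i$ with $B_{ii}=\beta$. Then $|H|B_{ii}\ge\delta d\kappa/2$, and \eqref{eq:typical} gives
\[
\kappa\le C(1+z/d+\zeta\kappa).
\]
For sufficiently small $c$, the last term can be absorbed, so $\kappa\le C(1+z/d)$.

It follows that $\kappa/\sqrt h\le Cz/\sqrt h\le C\zeta$. For every $i\notin I_t$, the first two quantities in \eqref{eq:typical} are therefore at most $C\zeta\le1/2$. In particular $B(H,H)\neq0$, and $\rho=\tr B(H,H)/\|B(H,H)\|$ satisfies $z/\rho\le C(z/d+\zeta^2)$. The conclusion follows from regularity and the identity
\[
\frac{NB_{ii}}d=\frac{|H|B_{ii}}{\tr B(H,H)}\cdot\frac{\tr B(H,H)}{\delta d}\cdot\frac h{|H|}.\qedhere
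\]
\end{proof}

No condition number enters Lemma \ref{lem:key}. This is why the results below are uniform over all spectra.

\subsection{The pivot law}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $A$ be distributed as in \eqref{eq:model}, with any singular values, and let $\mu_t$ be given by \eqref{eq:mu}. Let $0<\eps\le1/2$ and $1\le K\le r$, and set
\[
L=\log\frac{nm}\eps,\qquad\eta=L\sqrt{\frac K{\min\{n,m\}}},\qquad
\Delta_p=C\Big(\sqrt{\frac Lp}+\frac Lp+\eta\Big).
\]
Assume $\eta\le c$. For any hereditary rule, with probability at least $1-\eps$,
\begin{equation}\label{eq:law}
(k+p+1)^{-\Delta_p}\le\Big(\prod_{t=k}^{k+p-1}\frac{|\pi_t|}{\mu_t}\Big)^{1/p}\le(k+p+1)^{\Delta_p}
\end{equation}
for all $k\ge0$ and $p\ge1$ with $k+p\le K$, and
\begin{equation}\label{eq:frob}
\|E_t\|_F\ge\frac{\sqrt{nm}}{CL}\,|\pi_t|\qquad\text{for all }t<K.
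\end{equation}
\end{theorem}

\begin{proof}
Take $z=10L$, and fix $t,q,d$ as in \eqref{eq:flat}. For a list of $t$ pivots with index sets $I,J$, let $E=A-A(:,J)A(I,J)^{-1}A(I,:)$. If an orthogonal $O$ fixes the coordinates in $I$, then replacing $A$ by $OA$ replaces $E$ by $OE$. Together with Lemma \ref{lem:step}, this shows that
\[
B=P_{q+d}(EE^\top)-P_q(EE^\top)
\]
satisfies the hypotheses of Lemma \ref{lem:key} with $F=A$.

Next fix a row label $i$, and let
\[
B^{(i)}=Q_{q+d}(E,e_i)-Q_q(E,e_i)\qquad\text{if }i\notin I.
\]
If $i\in I$, use $P_{q+d}(E^\top E)-P_q(E^\top E)$ instead. These matrices vanish on the indices in $J$. If $O$ fixes the coordinates in $J$, then replacing $A$ by $AO^\top$ replaces $E$ by $EO^\top$ and conjugates $B^{(i)}$ by $O$. Thus Lemma \ref{lem:key} applies with $F=A^\top$.

A union bound over $t,q,d,i$ has total failure probability at most $16K^3(n+nm)e^{-z}\le\eps$. On the remaining event, the conclusions hold for all unused rows and columns, and in particular for $i_t$ and $j_t$. Hence $(a_t)$ and $(b_t)$ are $(CL,C\eta)$-flat at scales $n-t$ and $m-t$. Theorem \ref{thm:flat} gives \eqref{eq:law}. Finally, \eqref{eq:step} with $q=1$ and flatness give
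\[
\pi_t^2=\|E_t\|_F^2\,a_t(1)b_t(1)\le\frac{CL^2}{nm}\|E_t\|_F^2.\qedhere
\]
\end{proof}

Over long windows, a hereditary rule has almost no influence on the geometric mean of its pivots. It can only influence how large the other residual entries are in comparison. The greedy rule ensures that none of them exceeds the pivot.

\begin{corollary}\label{cor:optimal}
Let $m=n\to\infty$. With probability at least $1-1/n$, greedy ACA satisfies
\[
\Big(\prod_{t=k}^{k+p-1}\frac{\|E_t\|_{\max}}{\mu_t}\Big)^{1/p}=1+O\big((\log n)^{-1/2}\big)
\]
for all $p\ge\log^4n$ and $k\ge0$ with $k+p\le\min\{r,n/\log^5n\}$. For any other hereditary rule, with the same probability, the left side is at least $1-O((\log n)^{-1/2})$.
\end{corollary}

\begin{proof}
Take $\eps=1/n$ and $K=\min\{r,\lfloor n/\log^5n\rfloor\}$. Then $\Delta_p=O((\log n)^{-3/2})$. Apply \eqref{eq:law} and the inequality $\|E_t\|_{\max}\ge|\pi_t|$, which is an equality for the greedy rule.
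\end{proof}

\subsection{Individual greedy iterates}

To pass from a window to a single iterate we use Wilkinson's growth bound \cite{Wil}, in the form recalled in \cite{CKM}: greedy pivots satisfy
\begin{equation}\label{eq:wilk}
|\pi_{t'}|\le g_p|\pi_t|\quad\text{for }0\le t'-t<p,\qquad g_p=2\sqrt p\;p^{(\log p)/4}.
\end{equation}

\begin{corollary}\label{cor:upper}
On the event of Theorem \ref{thm:main}, greedy ACA satisfies
\begin{equation}\label{eq:upper}
\|E_k\|_F\le4\,p^{(\log p)/4}\,(k+2)^{1+\Delta_p}\,\tau_{k-p+1}\qquad(1\le p\le k+1\le K).
\end{equation}
In particular, for every $k<K$,
\[
\|E_k\|_F\le(k+2)^{CL}\,\tau_k
\qquad\text{and}\qquad
\|E_k\|_F\le(nm/\eps)^{C}\,\tau_{k+1-\lceil\log(k+2)\rceil}.
\]
\end{corollary}

\begin{proof}
Put $k_0=k-p+1$. For $k_0\le t\le k$, the matrix $E_k$ has at most $(n-t)(m-t)$ nonzero entries. By \eqref{eq:wilk} and Lemma \ref{lem:sym},
\[
\|E_k\|_F\le g_p\sqrt{(n-t)(m-t)}\,|\pi_t|\le g_p\,\frac{(k+1)\,\tau_{k_0}}{\sqrt{t+1-k_0}}\cdot\frac{|\pi_t|}{\mu_t}.
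\]
Take the geometric mean over $t$, and use \eqref{eq:law} and $(p!)^{1/p}\ge p/e$. This proves \eqref{eq:upper}. The two special cases are $p=1$ and $p=\lceil\log(k+2)\rceil$. In the second, $\Delta_p\log(k+2)\le CL$.
\end{proof}

For example, let $\sigma_j=\rho^j$ with any fixed $\rho\in(0,1)$. A logarithmic shift in rank then costs only a polynomial factor. Every greedy iterate with $k<K$ is thus within a polynomial factor of the SVD error at the \emph{same} rank.

A logarithmic shift does not suffice in the worst case. Take a positive-definite matrix of order $b$ whose last greedy pivot exceeds its least eigenvalue by a factor $e^{cb}$ \cite{HPS}, and form the direct sum of $p$ copies. At $k=pb-1$, the greedy error is at least $e^{c(k+1)/p}p^{-1/2}\tau_{k-p+1}$.

\begin{corollary}\label{cor:sharp}
Let $m=n\to\infty$, fix $\gamma>0$, and let $p=\lceil\log^2n\rceil$. Set $\mu_t=0$ and $E_t=0$ for $t\ge r$. With probability at least $1-1/n$, greedy ACA satisfies
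\begin{equation}\label{eq:sandwich}
k^{-o(1)}\mu_{k+p}\le\frac{\|E_k\|_F}n\le\|E_k\|_{\max}\le k^{o(1)}\mu_{k-p}
\end{equation}
for all $n^\gamma\le k\le n/\log^4n$, uniformly in the spectrum. Consequently,
\[
k^{1/2-o(1)}\,\tau_{k+p}\le\|E_k\|_F\le k^{1+o(1)}\,\tau_{k-p},
\]
and neither exponent can be improved.
\end{corollary}

\begin{proof}
Take $\eps=1/n$ and $K=\min\{r,\lfloor2n/\log^4n\rfloor\}$. Then $\Delta_p=o(1)$, and both $g_p$ and $L$ are $k^{o(1)}$. For $|t-k|\le p$ and $t<r$, the number $\mu_t$ is within a constant factor of $(k/n)(w_{t+1}/w_t)^{1/2}$, which is nonincreasing in $t$.

The upper bound in \eqref{eq:sandwich} is trivial if $k\ge r$. Otherwise it follows from \eqref{eq:law} and \eqref{eq:wilk} on the window $k-p<t\le k$. The lower bound is trivial if $k+p\ge r$. Otherwise the window $k\le t<k+p$ gives $|\pi_k|\ge k^{-o(1)}\mu_{k+p}$, and we apply \eqref{eq:frob}. The bounds in terms of $\tau$ follow from Lemma \ref{lem:sym}.

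For sharpness, first let $r=n$ and $\sigma_j=j^{-\alpha}$ with $\alpha>1/2$. Lemma \ref{lem:sym}, with $\lfloor t/2\rfloor$ in its upper bound, gives $w_{t+1}/w_t\asymp t^{-2\alpha}$ for $1\le t\le n/2$. Hence $\|E_k\|_F=k^{1/2+o(1)}\tau_k$, and $\tau_k\asymp\tau_{k+p}$.

Next let $\sigma_j=1$ for $j\le k-p$ and $\sigma_j=u$ for $k-p<j\le n$. As $u\to0$,
\[
\frac{w_{k+p+1}}{w_{k+p}}\sim\frac{(n-k-p)u^2}{2p+1},\qquad\tau_{k-p}^2=(n-k+p)u^2.
\]
For small enough $u$, \eqref{eq:sandwich} gives $\|E_k\|_F\ge k^{1-o(1)}\tau_{k-p}$.
\end{proof}

\subsection{Positive-semidefinite matrices}

With diagonal pivots, the row and column choices coincide and only one leverage factor remains.

\begin{theorem}\label{thm:psd}
Let $A=U\Sigma U^\top$ with $U$ Haar distributed. Define $L,\eta,\Delta_p$ as in Theorem \ref{thm:main}, with $m=n$, and assume $\eta\le c$. With probability at least $1-\eps$, greedy diagonal pivoting satisfies \eqref{eq:law} with
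\[
\mu_t=\frac{t+1}{n-t}\cdot\frac{s_{t+1}(A)}{s_t(A)}.
\]
On this event, for $1\le p\le k+1\le K$,
\[
\tr E_k\le\frac{e(k+1)}p\,(k+2)^{\Delta_p}\sum_{j>k-p+1}\sigma_j .
\]
\end{theorem}

\begin{proof}
Let $E'$ be the residual of $E\succeq0$ after the pivot $(i,i)$. The principal minors of order $q$ that contain $i$ sum to $E_{ii}s_{q-1}(E')$. This sum is also the coefficient of $u$ in $s_q$ after scaling row and column $i$ by $\sqrt{1+u}$. By \eqref{eq:border} with $M=E^{1/2}$ and $x=e_i$, it equals $s_q(E)P_q(E)_{ii}$. Thus
\[
\prod_{t<k}\pi_t=s_k(A)\prod_{t<k}a_t(k-t),\qquad a_t(q)=P_q(E_t)_{i_ti_t}.
\]

View the rule as selecting rows of $F=U\Sigma^{1/2}$. It is unaffected by deleting unused rows of $F$. Lemma \ref{lem:key} applies to $P_{q+d}(E_t)-P_q(E_t)$, and a union bound shows that $(a_t)$ is $(CL,C\eta)$-flat at scales $n-t$. In the notation of the proof of Theorem \ref{thm:flat}, $\sum_{t=k}^{k+p-1}\log(\pi_t/\mu_t)=D_\alpha$. The bound on $D_\alpha$ proved there gives \eqref{eq:law}.

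Finally, $\tr E_k\le\tr E_t\le(n-t)\pi_t$ for $t\le k$. Take the geometric mean over $k-p<t\le k$, and use Lemma \ref{lem:sym} and $(p!)^{1/p}\ge p/e$.
\end{proof}

\section{Independent features}\label{sec:features}

\subsection{The law without rotational invariance}

Consider the cross-Gram matrix
\begin{equation}\label{eq:features}
A_{ij}=u_i^\top\Sigma v_j,\qquad u_1,\dots,u_n,v_1,\dots,v_m\in\R^r.
\end{equation}
Assume that all coordinates of these features are independent, with mean zero, variance one, sub-Gaussian norm at most $\Gamma$, and density at most $\Gamma$. Here $\Sigma$ is a matrix of weights, and $r$ may exceed $n$ and $m$. In this section a hereditary rule may also inspect the features of the rows and columns that have not been deleted.

\begin{theorem}\label{thm:features}
In the model \eqref{eq:features}, let $0<\eps\le1/2$, $L=\log(nm/\eps)$, and
\[
\mu_t=(t+1)\left(\frac{w_{t+1}(\Sigma)}{w_t(\Sigma)}\right)^{1/2},\qquad\Delta_p=C_\Gamma\,\psi(L/p),
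\]
where $C_\Gamma$ depends only on $\Gamma$. For any hereditary rule, with probability at least $1-\eps$, the law \eqref{eq:law} holds for all $k\ge0$ and $p\ge1$ with $k+p\le\min\{n,m,r\}$.
\end{theorem}

\begin{proof}
Constants in this proof depend on $\Gamma$. The minors of order at most $r$ are nonzero polynomials in the features, so almost surely none vanishes. Run \eqref{eq:general} with $M_0=\Sigma$, $x_t=u_{i_t}$ and $y_t=v_{j_t}$. By induction, $E_t(i,j)=u_i^\top M_tv_j$.

Let $x$ be a feature vector, and let $B$ be a fixed matrix with $0\preceq B\preceq\Id$ and integer trace $d\ge1$. The Hanson--Wright inequality \cite{RV13} and the small-ball estimate \cite[Theorem 1.5]{RV15} give, for $z,y>0$,
\[
\prob\{|x^\top Bx-d|>C(\sqrt{dz}+z)\}\le2e^{-z},\qquad
\prob\{x^\top Bx\le y^2d\}\le(Cy)^{d/2}.
\]
Use the first for the upper tail, and for the lower tail when $z/d\le c$. Otherwise use the second with $y=e^{-2z/d}/C$. Except with probability $3e^{-z}$, we obtain
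\begin{equation}\label{eq:hw}
e^{-C\psi(z/d)}\le x^\top Bx/d\le1+C\psi(z/d).
\end{equation}

Fix $t$ and $i$, and let $M_t'$ be the matrix produced when row $i$ is deleted. It is independent of $u_i$, and it equals $M_t$ on the event $i\notin I_t$. Apply \eqref{eq:hw} to $u_i$ and the increments of $P_q(M_t'M_t'^\top)$.

Likewise fix $t,i,j$, and let $M_t''$ be produced when column $j$ is deleted. The pair $(M_t'',u_i)$ is independent of $v_j$, and $M_t''=M_t$ on the event $j\notin J_t$. When $M_t''^\top u_i\ne0$, apply \eqref{eq:hw} to $v_j$ and the increments of $Q_q(M_t'',u_i)$.

A union bound over $t,q,d,i,j$, with $z=10L$, shows that $(a_t)$ and $(b_t)$ are $(CL,0)$-flat at scale one. Theorem \ref{thm:flat} completes the proof.
\end{proof}

\subsection{The limit of the deletion argument}

For $p=1$ the law allows a quasi-polynomial deviation. A hereditary rule can attain it.

\begin{prop}\label{prop:limit}
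Let $m=n\to\infty$ and $\log^2n\le k\le\sqrt n-1$. For Gaussian features, there are weights of rank $k+1$ and a hereditary rule for which $|\pi_k|\ge k^{c\log n}\mu_k$ with probability $1-o(1)$.
\end{prop}

\begin{proof}
Take $\Sigma=\operatorname{diag}(1,\dots,1,\sigma)$, so that $\mu_k\le(k+1)\sigma$. Split the rows into $k+1$ batches of size at least $\lfloor\sqrt n\rfloor$. At step $t$, let $W_t\subseteq\R^{k+1}$ be the orthogonal complement of $x_0,\dots,x_{t-1}$, and let $N_t=W_t\cap e_{k+1}^\perp$. Almost surely $\dim N_t=k-t$. Let $f_t$ be a unit vector in $W_t\cap N_t^\perp$. Choose the first unused column, and the row of batch $t$ that maximizes $|f_t^\top u_i|$. This rule is hereditary and does not depend on $\sigma$.

Put $\xi_t=f_t^\top x_t$, and let $d_t$ be the norm of the projection of $x_t$ onto $N_t$. The batch is independent of the past and the choice uses only the $f_t$ coordinate, so $d_t^2$ is chi-squared with $k-t$ degrees of freedom. With probability $1-o(1)$, we have $\xi_t^2\ge\frac12\log n$ for all $t$, and $d_t^2\le5(k-t)$ whenever $k-t\ge\log n$.

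Let $X_q$ and $Y_q$ be the leading $q\times q$ blocks of the matrices whose rows are the $x_t$ and the $y_t$. Gram--Schmidt orthogonalization gives
\[
\Big(\frac{\det X_{k+1}}{\det X_k}\Big)^2=\xi_k^2\prod_{t<k}\Big(1+\frac{\xi_t^2}{d_t^2}\Big)\ge\prod_{\log n\le q\le k}\Big(1+\frac{\log n}{10q}\Big)\ge k^{c\log n}.
\]
The ratio $\det Y_{k+1}/\det Y_k$ is a standard Gaussian plus an independent term. Its modulus is therefore at least $1/k$ with probability $1-o(1)$. As $\sigma\to0$, the quotient $\pi_k/\sigma$ converges almost surely to the product of the two determinant ratios. Choose $\sigma$ small enough and decrease $c$.
\end{proof}

\section{Conclusion}

For typical singular vectors, the error of greedy ACA can be read from the spectrum. Its largest residual entry follows the root-mean-square residual entry of volume sampling, and no hereditary rule improves on this over long windows. The exponential worst case requires uneven leverages in \eqref{eq:exact}, and hereditary pivoting does not create them from Haar singular vectors. This supports the view in \cite{LHN} that severe failures of greedy pivoting come from special singular-vector geometry.

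Three questions remain. The first is whether the greedy rule admits a polynomial bound with no shift in rank, immediately after an arbitrarily large spectral gap. The second is whether Theorem \ref{thm:main} extends to ranks proportional to the dimension, as Theorem \ref{thm:features} does. The third concerns kernel and Galerkin matrices, whose singular vectors are not random. Theorems \ref{thm:product} and \ref{thm:flat} apply to them, but their leverages would have to be estimated from the geometry of the points.

\end{document}
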